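# SHARP CONTRACTION THRESHOLDS FOR AN ALGORITHM FOR SPLIT FEASIBILITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p>2$ and let $E$ be a $p$-uniformly convex, uniformly smooth real Banach space of dimension at least two. The algorithm of Chidume and Adamu is shown to fail in every such space, even for continuous mappings that contract toward their unique fixed point in the sense of Alber's functional. The critical contraction factor is identified. Above it, no change of the parameters or of the offsets of the cuts helps. Below it, the algorithm converges with Bregman cuts and a small relaxation parameter. The critical factor lies between $\frac12\min_{s\ge1}\{s-1+(s+1)s^{1-p}\}$ and $2\sqrt{p-1}/p$. Both bounds are optimal for every $p$, and the upper one is attained exactly by Hilbert spaces. For $L_p$, the critical factor is asymptotic to $(\log p)/(2p)$ as $p\to\infty$.

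**Keywords.** Split feasibility; Quasi-$\phi$-nonexpansive mapping; Duality mapping; Bregman distance; Characterization of Hilbert spaces.

## 1. Introduction

Let $A:E\to E_2$ be a bounded linear operator between real Banach spaces, let $Q\subset E_2$ be closed and convex, and let $T:E\to E$ have fixed point set $F(T)$. We consider the problem of

$$\text{finding}\quad w\in F(T)\quad\text{such that}\quad Aw\in Q. \tag{1.1}$$

When $T$ is a projection, this is the split feasibility problem of Censor and Elfving [1].

In 2008, Schöpfer, Schuster and Louis [2] treated split feasibility in $p$-uniformly convex spaces, using the duality mapping $J_p$ and its Bregman distance $D_p$. In the same year, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, which projects the starting point onto the intersection of more and more half-spaces, called cuts. Bauschke, Chen and Wang [4] proved convergence of such a method for quasi-Bregman nonexpansive mappings under a closedness assumption. Ma, Wang and Chang [5] studied (1.1) for mappings that are quasi-nonexpansive for Alber's functional $\phi=D_2$. In [3, 4, 5], one distance defines both the class of mappings and the cuts.

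In 2021, Chidume and Adamu [6] combined two distances. Their cuts are built from $J_p$, which permits a constant step size in $p$-uniformly convex spaces, while $T$ is closed and quasi-$\phi$-nonexpansive. Theorem 3.1 of [6] asserts strong convergence to a solution of (1.1).

This paper determines how much of that assertion can hold when $p>2$ and $\dim E\ge2$. We test it on the easiest mappings in its class, those with

$$\phi(w,Tx)\le k^2\phi(w,x)\quad\text{for all }x\in E,$$

where $k<1$ and $w$ is the fixed point. We prove the following for $p$-uniformly convex, uniformly smooth spaces.

- Each space has a threshold $k_p(E)<1$. Above it, the algorithm fails for some continuous $T$, however its parameters and the offsets of its cuts are chosen. Below it, the algorithm converges with $D_p$-cuts and a small relaxation parameter (Theorem 3.1).
- The threshold is at most $2\sqrt{p-1}/p$, with equality if and only if $E$ is a Hilbert space (Theorem 3.2).
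- Its infimum over all these spaces is $\frac12\min_{s\ge1}\{s-1+(s+1)s^{1-p}\}$. As $p\to\infty$, the spaces $l_p$, $L_p$ and $W_p^j(\Omega)$, for which the algorithm was designed, are asymptotically the worst (Theorem 3.3).
- With $D_p$-cuts, the factor $1/(2(p-1))$ is safe for every relaxation parameter in $(0,1)$, and this is asymptotically sharp in every space (Theorem 3.4).

In particular, Theorem 3.1 of [6] is false for every $p>2$ in every space of dimension at least two that it covers. The case $p=2$ is not affected.

Estimates of $D_p$ by the moduli of the space are due to Xu and Roach [7] and Sprung [8], and Kostecki [9] surveys quasi-nonexpansive operators for general gauges. We know of no earlier determination of the thresholds above. The Hilbert space value rests on the classical Kantorovich inequality, whose consequence for $J_p$ is familiar from $L_p$ semigroup theory [10]. Averaging over a plane section to compare a norm with the Euclidean one is an idea of Nordlander [11].

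## 2. Preliminaries

Throughout, $p>2$, $m=p-1$, and $E$ is a uniformly convex, uniformly smooth real Banach space with $\dim E\ge2$. The normalized duality mapping $J$ and the mapping $J_px=\|x\|^{p-2}Jx$ are homeomorphisms of $E$ onto $E^*$. Put

$$\phi(v,x)=\|v\|^2-2\langle v,Jx\rangle+\|x\|^2,\qquad D_p(v,x)=\|v\|^p-p\langle v,J_px\rangle+m\|x\|^p.$$

Both functionals are nonnegative and vanish only when $v=x$. The definitions give

$$(\|v\|-\|x\|)^2\le\phi(v,x)\le(\|v\|+\|x\|)^2, \tag{2.1}$$

$$D_p(w,x)-D_p(w,v)=D_p(v,x)+p\langle w-v,J_pv-J_px\rangle, \tag{2.2}$$

$$D_p(w,v)=\tfrac p2\|v\|^{p-2}\phi(w,v)+H(\|v\|), \tag{2.3}$$

where $H(t)=\|w\|^p-\frac p2\|w\|^2t^{p-2}+\frac{p-2}2t^p$. If $J_pv=(1-\alpha)J_px+\alpha J_py$ with $0<\alpha<1$, then

$$D_p(w,v)=(1-\alpha)D_p(w,x)+\alpha D_p(w,y)-m\delta, \tag{2.4}$$

where $\delta=(1-\alpha)\|x\|^p+\alpha\|y\|^p-\|v\|^p$. Here $\delta\ge0$, because $\|\cdot\|^{p/m}$ is convex on $E^*$.

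**Definition 2.1.** Let $0<k<1$. A mapping $T:E\to E$ is a *$k$-contraction about $w$* if $\phi(w,Tx)\le k^2\phi(w,x)$ for all $x\in E$. Such a mapping is quasi-$\phi$-nonexpansive, and $F(T)=\{w\}$.

**Definition 2.2.** The *ratio* of a triple $(w,x,y)\in E^3$ with $x\ne w$ is $\sqrt{\phi(w,y)/\phi(w,x)}$. The triple is *misleading* if

$$\langle w-x,J_py-J_px\rangle<0.$$

We denote by $k_p(E)$ the infimum of the ratios of all misleading triples.

These notions are invariant under a common positive scaling, and they depend only on the norm of the span of the triple.

**Lemma 2.1.** *The following facts are known.*

(a) [12] *If $C\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$, and $\phi(v,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(v,x)$ for $v\in C$.*

(b) [13] *If $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*

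(c) [14] *If $E$ is $p$-uniformly convex, there is $c>0$ such that $\langle v-x,J_pv-J_px\rangle\ge c\|v-x\|^p$ for all $v,x$. By integration, $D_p(v,x)\ge c\|v-x\|^p$.*

We prove two further lemmas.

**Lemma 2.2.** *If $(w,x,y)$ has ratio at most $k\in(0,1)$, there is a continuous $k$-contraction $T$ about $w$ with $Tx=y$.*

*Proof.* Put $\chi(v)=\min\{1,\phi(w,v)/\phi(w,x)\}$ and

$$Tv=J^{-1}\big((1-\chi(v))Jw+\chi(v)Jy\big).$$

Since $\xi\mapsto\phi(w,J^{-1}\xi)$ is convex, $\phi(w,Tv)\le\chi(v)\phi(w,y)\le k^2\phi(w,v)$. □

**Lemma 2.3.** *For each $\theta\in(0,1)$ there is $\alpha_0\in(0,1)$, depending only on $p$ and $\theta$, with the following property. Let $0<\alpha\le\alpha_0$, $\phi(w,y)\le\phi(w,x)$ and $J_pv=(1-\alpha)J_px+\alpha J_py$. If $D_p(w,v)>D_p(w,x)$, then $\phi(w,v)>\theta\phi(w,x)$.*

*Proof.* The hypotheses exclude $x=w$. Let $\rho,r,s,\tau$ be the norms of $w,x,y,v$, scale so that $\rho+r=1$, and put $d=\sqrt{\phi(w,x)}$. By (2.1),

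$$0<d\le1,\qquad |r-\rho|\le d,\qquad |s-\rho|\le d.$$

In particular $s,\tau\le2$. Below, $C$ denotes constants depending only on $p$ and $\theta$. By Taylor's formula for $t^p$,

$$D_p(w,y)=(\rho^p-p\rho s^m+ms^p)+ps^{p-2}\big(\rho s-\langle w,Jy\rangle\big)\le Cd^2.$$

By (2.4) and the hypothesis, $0\le m\delta\le\alpha D_p(w,y)$. Hence

$$|\tau^p-r^p|\le\alpha|s^p-r^p|+\delta\le C\alpha d.$$

Fix $\varepsilon\in(0,1/3)$ with $(1-3\varepsilon)^2>\theta$. If $r\le\varepsilon$, then $\tau\le2\varepsilon$ for small $\alpha$, and $\phi(w,v)\ge(\rho-\tau)^2>\theta\ge\theta d^2$.

If $r>\varepsilon$, then $|\tau-r|\le C\alpha d$. For small $\alpha$, every $t$ between $r$ and $\tau$ satisfies $\varepsilon/2\le t\le2$ and $|t-\rho|\le2d$. Since

$$H'(t)=\tfrac12p(p-2)t^{p-3}(t^2-\rho^2),$$

we get $|H(\tau)-H(r)|\le C\alpha d^2$. Now (2.3) yields $\tau^{p-2}\phi(w,v)\ge(r^{p-2}-C\alpha)d^2$. Thus $\phi(w,v)\ge(1-C\alpha)d^2>\theta d^2$ for small $\alpha$. □

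**2.1. A misleading triple in $l_4$.** Let $p=4$, so that $J_4$ cubes each coordinate. In the first two coordinates take $w=(4,0)$, $x=(5,3)$ and $y=(6,0)$. Then

$$\langle w-x,J_4y-J_4x\rangle=-91+81<0,\qquad \phi(w,y)=4<16-\frac{294}{\sqrt{706}}=\phi(w,x).$$

With Lemma 2.2 and Step 4 of the next proof, this gives an explicit counterexample to [6, Theorem 3.1].

## 3. Main Results

We work under the following assumptions.

1. $p>2$, and $E$ is $p$-uniformly convex and uniformly smooth, with $\dim E\ge2$.
2. $E_2$ is a smooth real Banach space, whose generalized duality mapping is also written $J_p$.
3. $Q\subset E_2$ is nonempty, closed and convex, and each $u\in E_2$ has a nearest point $P_Qu$ in $Q$.
4. $A:E\to E_2$ is bounded and linear, $0<\alpha<1$, $\gamma>0$ and $\gamma\|A\|^p<c$, with $c$ as in Lemma 2.1(c). This is the parameter range of [6].
5. $\Psi(v,x)=\|v\|^p-p\langle v,J_px\rangle+\omega(x)$, where $\omega:E\to\mathbb R$ is any function.

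**Algorithm 3.1.**

$$\begin{cases}
x_1\in E,\quad C_1=E,\quad e_n=J_p(P_Q-I)Ax_n,\\
z_n=J_p^{-1}(J_px_n+\gamma A^*e_n),\\
y_n=J_p^{-1}\big((1-\alpha)J_pz_n+\alpha J_pTz_n\big),\\
C_{n+1}=\{v\in C_n:\Psi(v,z_n)\le\Psi(v,x_n),\ \Psi(v,y_n)\le\Psi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}$$

The choice $\omega(x)=\|J_px\|^p$ is the algorithm printed in [6]. The choice $\omega(x)=m\|x\|^p$ gives its natural correction $\Psi=D_p$. In general $\omega$ changes only the offsets of the cuts, and each $C_n$ is closed and convex.

**Theorem 3.1.** *Under assumptions 1–5, let $0<k<1$.*

(i) *If $k<k_p(E)$, there is $\alpha_0>0$, depending only on $p$ and $k/k_p(E)$, such that Algorithm 3.1 with $\Psi=D_p$ and $\alpha\le\alpha_0$ converges strongly to $w$, for every $x_1$ and every $k$-contraction $T$ about a point $w$ with $Aw\in Q$.*

(ii) *If $k>k_p(E)$, there are a continuous $k$-contraction $T$ about a point $w$ and a nonempty open set of starting points with the following property. For $Q=E_2$ and all $\Psi,\alpha,\gamma$, the iterates stay bounded away from the unique solution $w$ as long as they are defined. If $\Psi=D_p$, then either some $C_n$ is empty or $\|x_n\|\to\infty$.*

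*Proof.* The argument has four steps, of which the first two are standard (compare [4, 6]). In Steps 1–3, $\Psi=D_p$ and $T$ is a $k$-contraction about $w$.

**Step 1.** *If $w\in\bigcap C_n$, then $x_n\to w$. Otherwise some $C_n$ is empty or $\|x_n\|\to\infty$.*

Suppose that no $C_n$ is empty. By Lemma 2.1(a),

$$\phi(x_j,x_n)\le\phi(x_j,x_1)-\phi(x_n,x_1)\qquad(j\ge n).$$

If the nondecreasing sequence $\phi(x_n,x_1)$ is unbounded, then $\|x_n\|\to\infty$ and $\bigcap C_n=\emptyset$.

If it is bounded, Lemma 2.1(b) shows that $\{x_n\}$ is Cauchy, with a limit $x^*\in\bigcap C_n$. Both $D_p(x^*,z_n)$ and $D_p(x^*,y_n)$ are at most $D_p(x^*,x_n)\to0$, so $z_n,y_n\to x^*$. The definition of $y_n$ gives $Tz_n\to x^*$. Hence $\phi(w,x^*)\le k^2\phi(w,x^*)$, and $x^*=w$.

**Step 2.** *If $Aw\in Q$, then $D_p(w,z_n)\le D_p(w,x_n)$.*

Put $d_n=\operatorname{dist}(Ax_n,Q)$, so that $\|e_n\|=d_n^m$. The optimality condition for $P_Q$ gives $\langle Aw-P_QAx_n,e_n\rangle\ge0$, whence $\langle Aw-Ax_n,e_n\rangle\ge d_n^p$. Lemma 2.1(c) gives $c\|z_n-x_n\|^m\le\gamma\|A\|d_n^m$, whence $\|Az_n-Ax_n\|\le d_n$. Therefore

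$$\langle w-z_n,J_pz_n-J_px_n\rangle=\gamma\langle Aw-Az_n,e_n\rangle\ge0,$$

and (2.2) applies.

**Step 3.** *Proof of (i).*

Take $\alpha_0$ from Lemma 2.3 with $\theta=k^2/k_p(E)^2$. Suppose that $D_p(w,y_n)>D_p(w,z_n)$. By (2.2), $\langle w-y_n,J_py_n-J_pz_n\rangle<0$. Since

$$J_pTz_n-J_py_n=\frac{1-\alpha}{\alpha}(J_py_n-J_pz_n),$$

the triple $(w,y_n,Tz_n)$ is misleading. Consequently

$$k_p(E)^2\phi(w,y_n)\le\phi(w,Tz_n)\le k^2\phi(w,z_n),$$

which contradicts Lemma 2.3. So $D_p(w,y_n)\le D_p(w,z_n)$. By Step 2 and induction, $w$ lies in every $C_n$, and Step 1 gives $x_n\to w$.

**Step 4.** *Proof of (ii).*

Choose a misleading triple $(w,x,y)$ of ratio at most $k$, and take $T$ from Lemma 2.2. By continuity, $(w,x_1,Tx_1)$ is misleading for all $x_1$ near $x$. Fix such an $x_1$ and put $\xi=J_pTx_1-J_px_1$.

As $Q=E_2$, we have $z_1=x_1$. Thus, for some real $t$,

$$C_2=\{v:\langle v,\xi\rangle\ge t\},\qquad\text{while}\quad\langle w,\xi\rangle<\langle x_1,\xi\rangle.$$

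If $x_1\in C_2$, the first step repeats forever and $x_n=x_1\ne w$ for all $n$. If $x_1\notin C_2$, then $w\notin C_2$, and all later iterates lie in this closed set. For $\Psi=D_p$ the second case occurs, because $D_p(x_1,y_1)>0$. The last assertion then follows from Step 1. □

We next locate the threshold. Define

$$\overline k_p=\frac{2\sqrt{p-1}}p,\qquad \underline k_p=\min_{s\ge1}\psi(s),\qquad \psi(s)=\frac{s-1+(s+1)s^{-m}}2.$$

**Theorem 3.2.** *Under assumption 1, $k_p(E)\le\overline k_p$. Equality holds if and only if the norm of $E$ comes from an inner product.*

*Proof.* Step 1 treats Hilbert spaces. Steps 2–4 show that $k_p(E)\ge\overline k_p$ forces $E$ to be a Hilbert space.

**Step 1.** *In a Hilbert space, $k_p(E)=\overline k_p$.*

The derivative of $J_p$ at $v\ne0$ is $\|v\|^{p-2}M$, where $M$ is self-adjoint with spectrum $\{1,m\}$. Since $pM=M^2+mI$,

$$p\langle Mu,u\rangle=\|Mu\|^2+m\|u\|^2\ge2\sqrt m\,\|Mu\|\|u\|.$$

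Integrating along $[x,y]$, we see that the angle between $y-x$ and $J_py-J_px$ is at most $\arccos\overline k_p$. If $(w,x,y)$ has ratio $k<\overline k_p$, the angle between $w-x$ and $y-x$ is at most $\arcsin k$. The two angles sum to less than $\pi/2$, so the triple is not misleading.

Conversely, let $t>1$. In a Euclidean plane take

$$w=(1,0),\qquad x=w+\varepsilon(1,\sqrt m),\qquad y=w+\frac{2t\varepsilon}p(m,\sqrt m).$$

The ratio is $t\overline k_p$, and $\langle w-x,J_py-J_px\rangle=2m(1-t)\varepsilon^2+o(\varepsilon^2)$ is negative for small $\varepsilon$. Let $t\downarrow1$.

**Step 2.** *An inequality on the unit sphere.*

Assume from now on that $k_p(E)\ge\overline k_p$. Put $\lambda=2/p$ and $\nu=1-\lambda$, so that $\overline k_p^{\,2}=1-\nu^2$ and $\lambda m=1+\nu$. For unit vectors $u_0,u_1,u_2$ define the nonnegative numbers

$$X=1-\langle u_0,Ju_1\rangle,\qquad Y=1-\langle u_0,Ju_2\rangle,\qquad Z=1-\langle u_1,Ju_2\rangle.$$

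We claim that, whenever $X$ is small enough,

$$L:=\nu Y+\lambda Z-\lambda\nu X\ge-CX^2. \tag{3.1}$$

All constants in this step depend only on $p$.

We may assume $L<0$. Then $X>0$, $Y<\lambda X$ and $Z<\nu X$. For small real $a$, consider

$$w=(1-a)u_0,\qquad x=u_1,\qquad y=su_2,\qquad s=1+\nu a.$$

Let $U(a)=\frac12\big[\phi(w,y)-\overline k_p^{\,2}\phi(w,x)\big]$ and $V(a)=\langle w-x,J_py-J_px\rangle$. Explicitly,

$$\begin{aligned}
U(a)&=\nu(1+\nu)a^2+(1-a)\big[sY-(1-\nu^2)X\big],\\
V(a)&=-a(s^m-1)+(1-a)X-s^m(1-a)Y+s^mZ.
\end{aligned}$$

By our assumption on $k_p(E)$, $U(a)<0$ implies $V(a)\ge0$.

Define $a_0>0$ by $\nu(1+\nu)a_0^2=(1-\nu^2)X-Y$. The right side lies between $\lambda\nu X$ and $X$, so $a_0$ is comparable to $\sqrt X$. For $|a|\le2a_0$,

$$U(a)=\nu(1+\nu)(a^2-a_0^2)+O(a_0^3).$$

For small $X$, the least positive zero $a_+$ and the greatest negative zero $a_-$ of $U$ therefore satisfy $a_\pm=\pm a_0+O(X)$. Between them $U<0$, so $V(a_\pm)\ge0$ by continuity.

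In $U+\lambda V$, the multiples of $a^2$ that do not involve $X,Y,Z$ cancel, because $\lambda m=1+\nu$. Hence, for $|a|\le2a_0$,

$$U(a)+\lambda V(a)=L+B_1a+B_2a^3+O(X^2),$$

where $B_1=O(X)$ and $B_2=O(1)$ do not depend on $a$. Add the values at $a_+$ and $a_-$. Since $a_++a_-=O(X)$ and $a_+^3+a_-^3=O(X^2)$, we obtain $0\le2L+O(X^2)$. This proves (3.1).

**Step 3.** *Averaging along a line.*

Let $f_0,f_1$ be linearly independent, and put

$$N(t)=\|f_0+tf_1\|,\qquad u(t)=\frac{f_0+tf_1}{N(t)}.$$

The function $N$ is positive, convex and $C^1$, so $\mu=N''$ is a nonnegative, locally finite measure without atoms. As $N'(t)=\langle f_1,Ju(t)\rangle$,

$$1-\langle u(s),Ju(t)\rangle=\frac{N(s)-N(t)-(s-t)N'(t)}{N(s)}=\frac1{N(s)}\int_{\min(s,t)}^{\max(s,t)}|\tau-s|\,d\mu(\tau).$$

For small $h>0$, let $X,Y,Z,L$ be the functions of $t$ given by

$$u_0=u(t),\qquad u_1=u(t+h),\qquad u_2=u(t+\lambda h).$$

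Take $0\le\chi\in C_c^1(\mathbb R)$ and put $g=\chi/N$. Fubini's theorem and first-order Taylor expansion give

$$\begin{aligned}
\int\chi X\,dt&=\int\!\!\int_0^hz\,g(\tau-z)\,dz\,d\mu(\tau)=\int\Big(\frac{h^2}2g-\frac{h^3}3g'\Big)d\mu+o(h^3),\\
\int\chi Y\,dt&=\int\Big(\frac{\lambda^2h^2}2g-\frac{\lambda^3h^3}3g'\Big)d\mu+o(h^3),\\
\int\chi Z\,dt&=\int\!\!\int_0^{\nu h}z\,\frac{\chi(\tau+z-h)}{N(\tau+z)}\,dz\,d\mu(\tau)\\
&=\int\Big(\frac{\nu^2h^2}2g+\frac{\nu^3h^3}3g'-\frac{\nu^2h^3}2\frac{\chi'}N\Big)d\mu+o(h^3).
\end{aligned}$$

Using $\lambda+\nu=1$ and $1-\lambda^2+\nu^2=2\nu$, we find

$$\int\chi L\,dt=\lambda\nu^2h^3\int\Big(\frac23g'-\frac{\chi'}{2N}\Big)d\mu+o(h^3)=\frac{\lambda\nu^2h^3}6\int(\chi N^{-4})'N^3\,d\mu+o(h^3).$$

Moreover $X(t)\le h\big(N'(t+h)-N'(t)\big)/N(t)=o(h)$, uniformly on compact sets, and $\int\chi X\,dt=O(h^2)$. So (3.1) applies on the support of $\chi$, and $\int\chi X^2\,dt=o(h^3)$. Taking $\chi=\eta N^4$ and letting $h\to0$, we conclude that

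$$\int\eta'N^3\,d\mu\ge0\qquad\text{for all }0\le\eta\in C_c^1(\mathbb R). \tag{3.2}$$

**Step 4.** *The parallelogram law.*

Replacing $f_1$ by $-f_1$ gives the reverse inequality in (3.2). Thus the distribution $N^3\mu$ has derivative zero, and $N''=c_0N^{-3}$ for a constant $c_0$. It follows that $N$ is smooth and

$$(N^2)'''=2N^{-2}(N^3N'')'=0.$$

So $\|f_0+tf_1\|^2$ is a quadratic polynomial in $t$. Its constant term is $\|f_0\|^2$ and its leading coefficient is $\|f_1\|^2$. Adding its values at $t=\pm1$ gives the parallelogram law, which is trivial for dependent vectors. By the Jordan–von Neumann theorem [15], $E$ is a Hilbert space. □

**Theorem 3.3.** *Under assumption 1, $k_p(E)\ge\underline k_p$. This bound is optimal for each $p>2$, since $k_p(l_q)\to\underline k_p$ as $q\downarrow1$. Moreover, if $E_p$ is $l_p$, $L_p[0,1]$ or $W_p^j(\Omega)$ with its usual $p$-sum norm, then*

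$$k_p(E_p)\sim\underline k_p\sim\frac{\log p}{2p}\qquad(p\to\infty).$$

*Proof.* **Step 1.** *Two scalar estimates.*

For $a,b,\sigma>0$ and $s=1+\sigma$, put $a_s=2/(s^m+1)$, $b_s=s^ma_s$ and

$$F_1(a,\sigma)=1+\frac{2(s^m-s)a-\sigma^2}{(a+\sigma)^2},\qquad F_2(b,\sigma)=\frac{2(1-s^{1-m})b-\sigma^2}{b^2}.$$

Direct computation gives $a_s+\sigma=b_s\psi(s)$ and $2(s^m-s)a_s-\sigma^2=b_s^2(1-\psi(s)^2)$. Hence

$$F_1(a_s,\sigma)=\psi(s)^{-2},\qquad F_2(b_s,\sigma)=1-\psi(s)^2.$$

By convexity, $(s^m-s)/\sigma$ increases with $\sigma$ from the limit $m-1$, while $(1-s^{1-m})/\sigma$ decreases. So $F_1(ta,t\sigma)$ increases and $F_2(tb,t\sigma)$ decreases with $t>0$.

If $a\le a_s$, scale $(a,\sigma)$ up until it meets the curve $a=a_s$. If $b\ge b_s$, scale $(b,\sigma)$ down until it meets the curve $b=b_s$. Both are possible because $a_s\le1\le b_s$. This proves

$$F_1(a,\sigma)\le\underline k_p^{-2}\ \text{ if }a\le a_s,\qquad F_2(b,\sigma)\le1-\underline k_p^2\ \text{ if }b\ge b_s. \tag{3.3}$$

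**Step 2.** *The lower bound.*

Since $\underline k_p\le\psi(1)=1$, it suffices to consider a misleading triple $(w,x,y)$ of ratio $k<1$. If $x=0$ or $y=0$, being misleading would give $\phi(w,y)>\phi(w,x)$. So we may scale to $\|x\|=1$ and put

$$s=\|y\|>0,\qquad\sigma=s-1,\qquad a=1-\frac{\langle w,Jy\rangle}s,\qquad b=1-\langle w,Jx\rangle.$$

As $\langle x,J_py\rangle\le s^m$, being misleading implies $b<s^ma$. As $|1-a|$ and $|1-b|$ are at most $\|w\|$,

$$\phi(w,y)\ge(a+\sigma)^2,\qquad\phi(w,x)\ge b^2.$$

Furthermore,

$$0<\Delta:=\phi(w,x)-\phi(w,y)=2(b-sa)-\sigma^2.$$

Thus $sa<b<s^ma$, so $a,b,\sigma$ are nonzero and have the same sign. Note that $k^{-2}=1+\Delta/\phi(w,y)$ and $1-k^2=\Delta/\phi(w,x)$. There are three cases.

- If $\sigma>0$ and $b\ge b_s$, then $a>bs^{-m}$ gives $1-k^2\le F_2(b,\sigma)$.
- If $\sigma>0$ and $b<b_s$, put $a'=\min\{a,a_s\}$. Then $b<s^ma'$, so $k^{-2}\le F_1(a',\sigma)$.
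- If $\sigma<0$, Bernoulli's inequality gives $s-s^m\le(m-1)|\sigma|$. Hence, for every $t>0$,
$$k^{-2}\le1+\frac{2(m-1)|a||\sigma|-\sigma^2}{(|a|+|\sigma|)^2}\le F_1(t|a|,t|\sigma|).$$
Choose $t$ so small that $t|a|\le a_{1+t|\sigma|}$.

In each case (3.3) yields $k\ge\underline k_p$.

**Step 3.** *Optimality for fixed $p$.*

For unit vectors $u,v$ and $0<\rho<1<s$, the triple $(\rho v,u,sv)$ is misleading exactly when

$$s^m\big(\rho-\langle u,Jv\rangle\big)+1-\rho\langle v,Ju\rangle<0, \tag{3.4}$$

and its ratio is

$$\frac{s-\rho}{\sqrt{1+\rho^2-2\rho\langle v,Ju\rangle}}. \tag{3.5}$$

For $1<q\le2$, the space $l_q$ is 2-uniformly convex and uniformly smooth, so it satisfies assumption 1. Let $u$ and $v$ be the normalizations of $(1,1-q)$ and $(q-1,1)$. As $q\downarrow1$ we have $(q-1)^{q-1}\to1$, so $\langle u,Jv\rangle\to1$ and $\langle v,Ju\rangle\to-1$.

Thus (3.4) eventually holds whenever $\rho<1-a_s$, and (3.5) tends to $(s-\rho)/(1+\rho)$. Letting $\rho\uparrow1-a_s$ gives $\limsup_{q\downarrow1}k_p(l_q)\le\psi(s)$ for every $s>1$.

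**Step 4.** *Asymptotics.*

Two unit vectors with disjoint supports span an isometric copy of $l_p^2$ in $E_p$. For large $p$, put $\beta=1/\log p$ and take

$$u=\big(\beta^{1/p},(1-\beta)^{1/p}\big),\qquad v=\big((1-1/p)^{1/p},-p^{-1/p}\big).$$

Then $\langle u,Jv\rangle=1-O((\log\log p)/p)$ and $\langle v,Ju\rangle\to-1$. Choose $s=p^{1/m}$ and $\rho=\langle u,Jv\rangle-3/p$. The left side of (3.4) is at most $-1$, and (3.5) equals $(1+o(1))(\log p)/(2p)$.

Conversely, fix $\varepsilon\in(0,1)$. If $s-1\ge(1-\varepsilon)(\log p)/p$, then $\psi(s)\ge(1-\varepsilon)(\log p)/(2p)$. Otherwise $\psi(s)\ge s^{-p}\ge p^{-1+\varepsilon}$, which is larger for large $p$. Together with Step 2, this proves both asymptotic relations. □

Theorem 3.1(i) needs a small $\alpha$, whereas [6] allows every $\alpha\in(0,1)$. Our last result treats this full range.

**Theorem 3.4.** *Under assumptions 1–5, let $\Psi=D_p$. If $k\le1/(2(p-1))$, the convergence in Theorem 3.1(i) holds for every $\alpha\in(0,1)$. For each $\varepsilon>0$ and all sufficiently large $p$, this statement fails in every such space $E$ for $k=(1+\varepsilon)/(2(p-1))$.*

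*Proof.* By (2.4) and Steps 1 and 2 of Theorem 3.1, it suffices to prove $D_p(w,Tx)\le D_p(w,x)$. This is clear for $w=0$, so scale to $\|w\|=1$. Put

$$g(t)=D_p(w,(1+t)w)=pm\int_0^tz|1+z|^{p-2}\,dz.$$

Then $g(1/m)=g(-1)=1$. For $t>0$ we have $g(-t)\le g(t)$, and $g(t)/t^2$ is increasing.

Suppose that $\phi(w,v)=d^2$ with $d\ge0$. By (2.1), $\tau=\|v\|$ lies in $[|1-d|,1+d]$. By (2.3), $D_p(w,v)$ is a function of $\tau$ whose derivative has the sign of $\tau^2+d^2-1$. Its endpoint values are $g(-d)$ and $g(d)$. Therefore $D_p(w,v)\le g(d)$, and

$$D_p(w,v)\ge\begin{cases}1-(1-d^2)^{p/2}\ge d^2,&d\le1,\\ g(-d)\ge1,&d\ge1.\end{cases}$$

Now let $d^2=\phi(w,x)$, so that $D_p(w,Tx)\le g(d/(2m))$. If $d\le2$, this is at most $d^2/4\le D_p(w,x)$. If $d=1+r$ with $r>1$, then $s=1+d/(2m)\le(1+1/m)r$. Since $(1+1/m)^m\le2m$,

$$g\Big(\frac d{2m}\Big)=1+\frac{s^m(r-1)}2\le1+mr^p\le g(-d)\le D_p(w,x).$$

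For the second assertion, take $\|w\|=1$, $r=1-p^{-1/2}$, $x=-rw$ and $y=\big(1+(1+\varepsilon/2)/m\big)w$. For large $p$ the ratio is at most $(1+\varepsilon)/(2m)<1$, and

$$D_p(w,y)\ge1+\frac\varepsilon2>1+pr^m+mr^p=D_p(w,x).$$

Take $T$ from Lemma 2.2, $Q=E_2$ and $x_1=x$. As $\alpha\uparrow1$ we have $y_1\to y$, so $w\notin C_2$ for $\alpha$ near $1$. □

**Remark 3.1.** Theorem 3.1(ii) also rules out the variable parameters proposed in [6, Remark 3.1]. As long as $x_n=x_1$, every new cut has the same normal $\xi$, and the first cut that removes $x_1$ removes $w$.

**Remark 3.2.** In a Hilbert space, the counterexample can be the affine $k$-Lipschitz mapping

$$Tv=w+\frac{\langle v-w,x-w\rangle}{\|x-w\|^2}(y-w).$$

**Remark 3.3.** The obstruction comes from using two exponents together. It does not affect convergence theorems in which $T$ is quasi-nonexpansive for the distance that defines the cuts. We have not decided the borderline case $k=k_p(E)$.
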